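\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Hamming sphere sums in a fractional Hadamard transform algorithm take
$\Theta(N\log^2N)$ additions without cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cancellation-free additions in a DFRHT algorithm}
\institute{}
\maketitle

\begin{abstract}
The algorithm of Cariow and Majorkowska-Mech for the discrete fractional
Hadamard transform of size $N=2^n$ applies the eigenvector matrix with a single
stage of multiplications. It spends $Nn(n-1)/2$ additions on signed sums over
all Hamming spheres. We show that $Nn(n-1)/4$ additions suffice for these sums.
Without cancellation, at least $Nn(n-2)/8$ are necessary for every $n$, and at
least $0.18Nn^2$ for large $n$. More generally, for large $n$, every
cancellation-free algorithm for the eigenvector matrix that has one stage of
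multiplications and treats the constant $\sqrt2-1$ as a variable needs
$0.09Nn^2$ additions. Hence $N\log^2N$ is the exact order for this class of
algorithms.
\end{abstract}

\section{Introduction}
\label{intro}
The discrete fractional Hadamard transform (DFRHT) of Pei and Yeh \cite{pei} is a
one-parameter family of unitary transforms which joins the identity to the
Hadamard transform. For vectors of length $N=2^n$, Cariow and Majorkowska-Mech
\cite{car} compute it by splitting the eigenvector matrix according to the powers
of $b=\sqrt2-1$. A product by this matrix then consists of pre-additions, one
stage of $Nn$ multiplications, and post-additions. The pre-additions form a
signed sum of the data over every Hamming sphere of the $n$-dimensional cube.
There are $Nn(n-1)/2$ of them, so they dominate the cost. The classical algorithm
of Yates \cite{yat} needs only $Nn$ additions for the same matrix, but it has $n$
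stages of multiplications. Neither algorithm creates terms that have to cancel
later. This raises the question whether the additional factor $n$ in \cite{car}
is unavoidable for algorithms of that kind.

Cancellation-free computation of linear maps is surveyed in \cite{juk}. The
closest known result is that summation over subsets takes exactly $Nn/2$
additions \cite{ken}, \cite{boy}. For Hamming spheres we know of no earlier lower
bound above the order $Nn$, which is just the number of outputs. The usual
arguments bound the size of a submatrix without zeros. Combined with the
inequality of Ahlswede, El Gamal and Pang \cite{aep}, they again give only the
order $Nn$.

In this paper we show that the number of pre-additions can be halved
(Theorem~\ref{th:upper}), and that without cancellation the new count is
asymptotically within the factor $2\ln2<1.39$ of the optimum
(Theorem~\ref{th:main}). The order $Nn^2$ is necessary even if the splitting of
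\cite{car} is replaced by any other cancellation-free scheme with one stage of
multiplications by powers of $b$. The main tool is an inequality for all the
spheres that contain a given set. A slightly weaker bound for the pre-additions,
valid for every $n$, follows from Lov\'asz's theorem on Kneser graphs
(Theorem~\ref{th:kneser}). These lower bounds do not hold for unrestricted
algorithms, which are discussed in Section~\ref{sec:discussion}.

\section{Mathematical background}
\label{sec:background}
We write $\log$ for $\log_2$ and $s_+$ for $\max(s,0)$. The eigenvectors of the
normalized Hadamard matrix $\mathbf H_N$ used in \cite{pei}, \cite{car} are the
columns of the Kronecker power
\begin{equation}
\overline{\mathbf V}_N=(\mathbf I_2+b\mathbf R)^{\otimes n},\qquad
\mathbf R=\begin{bmatrix}0&-1\\1&0\end{bmatrix}. \label{eq:V}
\end{equation}
Let $\mathbf z_N^{(k)}$ be the normalized column with $k$ sign changes. Its
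eigenvalue is $(-1)^k$. The DFRHT matrix of order $a$ is
\begin{equation}
\mathbf H_N^a=\sum_{k=0}^{N-1}e^{-j\pi ak}\,\mathbf z_N^{(k)}(\mathbf z_N^{(k)})^T
=\overline{\mathbf V}_N\tilde{\mathbf\Lambda}_N^a\overline{\mathbf V}_N^T,
\label{eq:H}
\end{equation}
where $\tilde{\mathbf\Lambda}_N^a$ is diagonal. Collecting the powers of $b$ in
(\ref{eq:V}) gives
\begin{equation}
\overline{\mathbf V}_N=\sum_{k=0}^nb^k\mathbf A_N^{(k)},\qquad
\mathbf A_N^{(k)}=
\begin{bmatrix}
\mathbf A_{N/2}^{(k)}&-\mathbf A_{N/2}^{(k-1)}\\[3pt]
\mathbf A_{N/2}^{(k-1)}&\mathbf A_{N/2}^{(k)}
\end{bmatrix}. \label{eq:A}
\end{equation}
Here $\mathbf A_1^{(0)}=[1]$, and a matrix whose superscript is out of range is
zero. In \cite{car} all the products $\mathbf A_N^{(k)}\mathbf x_N$ are obtained
from this recursion with $Nn(n-1)/2$ additions. They are then multiplied by $b^k$
and summed with $Nn$ further additions. Replacing $b$ by $-b$ gives the product
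by $\overline{\mathbf V}_N^T$.

We index rows and columns by words $u,v\in\{0,1\}^n$. Let $d(u,v)$ be the Hamming
distance, and let
\[
S(u,k)=\{v:d(u,v)=k\}
\]
be the sphere with centre $u$ and radius $k$. By (\ref{eq:V}), the entry $(u,v)$
of $\overline{\mathbf V}_N$ is $\pm b^{d(u,v)}$. Thus row $u$ of
$\mathbf A_N^{(k)}$ equals $\pm1$ on $S(u,k)$ and vanishes elsewhere.

We now specify the algorithms to which the lower bounds apply. A \emph{network}
is a directed acyclic graph whose nodes are inputs and gates. A gate has two
incoming wires and computes a linear combination of their values with constant
coefficients. It counts as one addition. Each output is a constant multiple of
the value of a node. In particular, sign changes are free, as in \cite{car}. The
\emph{support} $Y_g$ of a node $g$ is the set of inputs from which a path leads
to $g$.

\begin{definition}\label{def:net}
A network computing a matrix is \emph{cancellation-free} if no path leads from an
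input to an output for which the entry of the matrix is zero.
\end{definition}

\begin{definition}\label{def:stage}
A \emph{one-stage algorithm} is a factorization
\begin{equation}
\overline{\mathbf V}_N=\mathbf C\,\mathrm{diag}(b^{k_1},\dots,b^{k_M})\,\mathbf A
\label{eq:CBA}
\end{equation}
together with networks for $\mathbf A$ and $\mathbf C$. The number $M$ of
multipliers and the matrices $\mathbf A$, $\mathbf C$ are arbitrary, and $k_l=0$
is allowed. The algorithm is \emph{cancellation-free} if $k_l=d(u,v)$ whenever a
path leads from input $v$ through multiplier $l$ to output $u$.
\end{definition}

The last condition says that no path carries a wrong power of $b$. So $b$ is
treated as a variable, and the relation $b^2=1-2b$ is not used. The algorithm of
\cite{car} satisfies both definitions. Our proofs use only the graph of a
network. The bounds for sphere sums therefore hold also for unsigned sums, and
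for the SUM and OR circuits of \cite{juk}.

\section{Using the symmetry of the matrices $\mathbf A_N^{(k)}$}
\label{sec:upper}
The recursion (\ref{eq:A}) computes every sum twice. We show this first for small
sizes.

\begin{example}\label{ex:small}
For $N=4$ put $s_1=x_1+x_2$ and $s_2=x_0-x_3$. Then
\[
\mathbf A_4^{(1)}\mathbf x_4=[-s_1,\ s_2,\ s_2,\ s_1]^T,
\]
so two additions are enough instead of four. For $N=8$ put also $s_3=x_5+x_6$ and
$s_4=x_4-x_7$. The entries of $\mathbf A_8^{(1)}\mathbf x_8$ are
\[
\begin{array}{llll}
w_0=-s_1-x_4,\ &w_1=s_2-x_5,\ &w_2=s_2-x_6,\ &w_3=s_1-x_7,\\
w_4=x_0-s_3,&w_5=x_1+s_4,&w_6=x_2+s_4,&w_7=x_3+s_3,
\end{array}
\]
and
\[
\mathbf A_8^{(2)}\mathbf x_8=[w_7,\ -w_6,\ -w_5,\ w_4,\ -w_3,\ w_2,\ w_1,\ -w_0]^T.
\]
This takes 12 additions instead of 24.
\end{example}

\begin{theorem}\label{th:upper}
All the products $\mathbf A_N^{(k)}\mathbf x_N$, $0\le k\le n$, can be computed by
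a cancellation-free network with $Nn(n-1)/4$ additions. Consequently
$\overline{\mathbf V}_N$ has a cancellation-free one-stage algorithm with $Nn$
multiplications and $Nn(n+3)/4$ additions.
\end{theorem}

\begin{proof}
The matrix $\mathbf A_N^{(k)}$ is the sum of all Kronecker products with $k$
factors $\mathbf R$ and $n-k$ factors $\mathbf I_2$. Since
$\mathbf R^2=-\mathbf I_2$, we have
\[
\mathbf A_N^{(n-k)}=(-1)^k\,\mathbf R^{\otimes n}\mathbf A_N^{(k)}.
\]
The matrix $\mathbf R^{\otimes n}$ is a signed permutation which exchanges each
word $u$ with its complement $\bar u$. Hence the outputs $(u,k)$ and
$(\bar u,n-k)$ agree up to sign. This divides the outputs into pairs.

At level $i$ of the recursion (\ref{eq:A}) there are $N/2^i$ blocks of length
$2^i$. In each block, the $(i-1)2^i$ outputs with $0<k<i$ need one addition each,
and the others need none. We compute only one output of each pair, which takes
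\[
\sum_{i=1}^n\frac N{2^i}(i-1)2^{i-1}=\frac{Nn(n-1)}4
\]
additions. The two outputs of a pair have the same support, so the network
remains cancellation-free. The multiplications and the $Nn$ post-additions are
unchanged.\qed
\end{proof}

\section{A lower bound for every size}
\label{sec:kneser}
A family of sets is \emph{intersecting} if every two of its members meet.
Lov\'asz \cite{lov} proved that, for $1\le k\le n/2$, the $k$-element subsets of
an $n$-element set cannot be covered by fewer than $n-2k+2$ intersecting
families. We apply this after charging each gate to a smallest sphere that
contains its support.

\begin{theorem}\label{th:kneser}
Let $\mathcal K\subseteq\{1,\dots,\lfloor n/2\rfloor\}$. A cancellation-free
network which computes $\mathbf A_N^{(k)}\mathbf x_N$ for all $k\in\mathcal K$ has
at least
\[
N\sum_{k\in\mathcal K}\bigl(\lceil n/2\rceil-k\bigr)
\]
additions. In particular, computing all the products without cancellation takes
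at least $N\binom{\lceil n/2\rceil}2\ge Nn(n-2)/8$ additions.
\end{theorem}

\begin{proof}
Order the pairs $(u,k)$ with $k\in\mathcal K$ so that smaller radii come first.
Assign each gate $g$ to the first pair with $Y_g\subseteq S(u,k)$, if there is
one. Fix $(u,k)$ and let $m$ gates be assigned to it. It suffices to prove that
$m\ge n/2-k$.

Start at the node of the output $(u,k)$ and move backwards along the wires. Stop
at inputs and at gates not assigned to $(u,k)$, and call these nodes terminal.
If we pass through $m'\ge1$ gates, they have $2m'$ incoming wires, and at least
$m'-1$ of these come from the same set of gates. So there are at most $m+1$
terminal nodes. This is also true if $m'=0$. The union of their supports is
$S(u,k)$.

Identify a word of $S(u,k)$ with the $k$-element set $Z$ of coordinates in which
it differs from $u$. The support of an input is a single set, which is an
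intersecting family. A terminal gate $g$ is assigned to an earlier pair
$(u',k')$, so $k'\le k$. Both spheres contain $Y_g$, and therefore $u'\ne u$. Let
$D\neq\emptyset$ be the set of coordinates in which $u$ and $u'$ differ. Every
$Z\in Y_g$ satisfies
\[
k'=k+|D|-2|Z\cap D|,\qquad\text{hence}\qquad|Z\cap D|\ge|D|/2 .
\]
Fix $i\in D$. The members of $Y_g$ which contain $i$ form an intersecting family.
Each of the other members contains more than half of $D\setminus\{i\}$, so they
also form an intersecting family.

All the $k$-element sets are thus covered by $2(m+1)$ intersecting families.
Lov\'asz's theorem gives $2(m+1)\ge n-2k+2$.\qed
\end{proof}

The recursion (\ref{eq:A}) produces the products with $k\le K$ in at most $NnK$
additions. By Theorem~\ref{th:kneser}, their cancellation-free cost is therefore
$\Theta(NnK)$ for all $n\ge3$ and $1\le K\le n/2$.

\section{The spheres that contain a given set}
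\label{sec:spheres}
In a general one-stage algorithm no node has to compute a whole sphere sum, so
the preceding proof does not apply. We bound instead how useful one gate can be
to all the outputs together. A word $u$ is a \emph{centre} of a nonempty set $Y$
if $Y\subseteq S(u,\rho(u))$ for some radius $\rho(u)$.

\begin{example}\label{ex:centres}
A gate at level $i$ of (\ref{eq:A}) has, after a translation, the support $Y$
consisting of the words with $s$ ones in $i$ given coordinates and zeros
elsewhere. Every word that vanishes on these $i$ coordinates is a centre. The
fractions of the corresponding spheres occupied by $Y$ add up to
\[
\sum_k\binom{n-i}{k-s}\binom is\Big/\binom nk=\frac{n+1}{i+1}.
\]
This is bounded when $i$ is proportional to $n$. Radii near $n/2$ behave
differently. The set $Y=\{01,10\}^{n/2}$ has the centres $\{00,11\}^{n/2}$, and
the same sum is $2^n/\binom n{n/2}$, which has order $\sqrt n$.
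\end{example}

We will show that large sets cannot do better than those of the first kind, once
the radii stay away from $0$ and $n/2$.

Call a pair of nonempty sets $X,Y\subseteq\{0,1\}^n$ \emph{additive} if
$d(u,v)=\alpha(u)+\beta(v)$ on $X\times Y$ for some functions $\alpha,\beta$. This
is the four-words property of \cite{acz}. Since
$d(u,v)=|u|+|v|-2\langle u,v\rangle$, it implies
\begin{equation}
\langle u-u',v-v'\rangle=0\qquad(u,u'\in X,\ v,v'\in Y). \label{eq:orth}
\end{equation}
Let $W$ be the real span of the differences $v-v'$. Choose a set $I$ of
coordinates such that the projection $W\to\mathbb R^I$ is bijective, and let $J$
be its complement. A word of $Y$ is determined by its coordinates in $I$. A word
of $X$ is determined by its coordinates in $J$, because by (\ref{eq:orth}) a
difference $u-u'$ supported on $I$ is orthogonal to all of $\mathbb R^I$. This
standard argument gives the known bound $|X||Y|\le2^n$ \cite{aep}, \cite{del},
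\cite{acz}. We need a weighted version with an error term.

Throughout, $q=1-p$, $t=p/q$ and $h(p)=-p\ln p-q\ln q$. Let $0<p\le1/2$. Let
$\nu$ be the distribution on $Y$ proportional to $t^{\beta(v)}$, let $H(\nu)$ be
its entropy in natural units, and let $\eta_i$ be the mean of $v_i$.
Complementing a coordinate in both sets preserves distances, so we assume that
$\eta_i\le1/2$ for all $i$. Put
\begin{gather*}
\Delta=\sum_{i\in I}h(\eta_i)-H(\nu),\qquad
w(u)=\sum_{i\in I}(1-2\eta_i)u_i,\\
E(p)=\Delta+2\sum_{i\in I}(\eta_i-p)^2+(1-2p)^2\sum_{i\in J}\eta_i .
\end{gather*}
Subadditivity of entropy gives $\Delta\ge0$, so all these quantities are
nonnegative.

\begin{lemma}\label{lem:mass}
For an additive pair, $0<p\le1/2$ and every nonempty $X^*\subseteq X$,
\begin{equation}
\sum_{u\in X^*}\sum_{v\in Y}p^{d(u,v)}q^{n-d(u,v)}
\le e^{-E(p)}\max_{u\in X^*}t^{w(u)} . \label{eq:stable}
\end{equation}
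Moreover, for every $0<p<1$,
\begin{equation}
\sum_{u\in X}\sum_{v\in Y}p^{d(u,v)}q^{n-d(u,v)}\le1. \label{eq:mass}
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_u$ be the inner sum. By additivity,
$p^{d(u,v)}q^{n-d(u,v)}=Z_u\nu(v)$. Taking logarithms and averaging over $\nu$, we
obtain
\[
Z_u=e^{H(\nu)}\prod_{i=1}^n\phi_i(u_i),\qquad
\phi_i(0)=p^{\eta_i}q^{1-\eta_i},\quad\phi_i(1)=p^{1-\eta_i}q^{\eta_i}.
\]
We have $\phi_i(1)=t^{1-2\eta_i}\phi_i(0)$, and Pinsker's inequality gives
$\ln\phi_i(0)\le-h(\eta_i)-2(\eta_i-p)^2$. Hence
\[
Z_u\le t^{w(u)}\exp\Bigl(-\Delta-2\sum_{i\in I}(\eta_i-p)^2\Bigr)
\prod_{i\in J}\phi_i(u_i).
\]
Different words of $X$ differ on $J$. So the sum of the last product over $X^*$
is at most $\prod_{i\in J}(\phi_i(0)+\phi_i(1))$. As a function of $\eta_i$, the
factor $\phi_i(0)+\phi_i(1)$ is convex, equals $1$ at $0$, and equals
$2\sqrt{pq}\le1-(1-2p)^2/2$ at $1/2$. It is therefore at most
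$1-(1-2p)^2\eta_i\le\exp(-(1-2p)^2\eta_i)$. This proves (\ref{eq:stable}), and
with it (\ref{eq:mass}) for $p\le1/2$. For $p>1/2$, complement all the words of
$X$. This preserves additivity and exchanges $p$ with $q$.\qed
\end{proof}

The next inequality is attained in the first part of Example~\ref{ex:centres}.

\begin{lemma}\label{lem:exact}
Let $X$ be a set of centres of $Y$ which all agree on some $\kappa$ coordinates.
Then
\[
\sum_{u\in X}\frac{|Y|}{\binom n{\rho(u)}}\le\frac{n+1}{\kappa+1}.
\]
\end{lemma}

\begin{proof}
We may assume that $X$ is nonempty and that its words vanish on these $\kappa$
coordinates. Denote the restriction to the other coordinates by a prime. If
$v\in Y$ has $s$ ones in the $\kappa$ coordinates, then $d(u',v')=\rho(u)-s$ for
all $u\in X$. So $s=s(v')$ depends only on $v'$, and the pair $X',Y'$ is additive.
By (\ref{eq:mass}),
\begin{equation}
q^{n-\kappa}\sum_{u\in X}t^{\rho(u)}\sum_{v'\in Y'}t^{-s(v')}\le1\qquad(0<p<1).
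\label{eq:proj}
\end{equation}
Put
\[
m=\sum_{v'\in Y'}\binom\kappa{s(v')},\qquad
\pi(v')=\frac1m\binom\kappa{s(v')},\qquad
B(v')=\binom\kappa{s(v')}t^{s(v')}q^\kappa .
\]
Then $|Y|\le m$, and $\pi$ is a probability distribution that does not depend on
$p$. By (\ref{eq:proj}) and the inequality between the harmonic and arithmetic
means,
\[
|Y|\sum_{u\in X}p^{\rho(u)}q^{n-\rho(u)}
\le\frac{mq^\kappa}{\sum_{v'}t^{-s(v')}}
=\Bigl(\sum_{v'}\frac{\pi(v')}{B(v')}\Bigr)^{-1}
\le\sum_{v'}\pi(v')B(v').
\]
Integrate over $0<p<1$ and use
$\int_0^1\binom rsp^sq^{r-s}\,dp=1/(r+1)$ on both sides.\qed
\end{proof}

The centres of a large set need not agree anywhere. We show that, apart from a
negligible part, they do agree on almost all of $I$. Fix $0<\varepsilon<1/4$ and
put
\[
\mathcal K_\varepsilon=\{k:\varepsilon n\le k\le(1/2-\varepsilon)n\},\qquad
G_k=\binom nk\log\binom nk .
\]
In Lemma~\ref{lem:cap} and in the proof of Theorem~\ref{th:main}, the terms
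$O(\cdot)$ and $o(1)$ refer to $n\to\infty$. They may depend on $\varepsilon$, but
not on the sets or networks considered. We use the standard estimate
\begin{equation}
\frac{e^{nh(p)}}{n+1}\le\binom nk\le e^{nh(p)}=p^{-k}q^{-(n-k)},\qquad p=k/n.
\label{eq:binom}
\end{equation}

\begin{lemma}\label{lem:cap}
Let $|Y|\ge2^{\varepsilon n}$, and let $X$ be the set of centres of $Y$ with
$\rho(u)\in\mathcal K_\varepsilon$. Then
\begin{equation}
\sum_{u\in X}\frac{|Y|\log|Y|}{G_{\rho(u)}}\le1+o(1). \label{eq:cap}
\end{equation}
\end{lemma}

\begin{proof}
Assume that $X$ is nonempty. The pair $X,Y$ is additive with $\beta=0$. So $\nu$
is uniform, $H(\nu)=\ln|Y|$, and $\eta_i$, $\Delta$, $w$ do not depend on $p$. Put
$r=|I|\ge\varepsilon n$. Call $u\in X$ \emph{regular} if
\[
e^{-E(p)}t^{w(u)}\ge n^{-3}\qquad\text{for }p=\rho(u)/n .
\]
Apply (\ref{eq:stable}) with $p=k/n$ to the irregular centres of radius $k$. By
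(\ref{eq:binom}), the sum of $|Y|/\binom nk$ over them is at most $(n+1)n^{-3}$.
Since $|Y|\le\binom n{\rho(u)}$ for every centre, all the irregular centres
together contribute $O(1/n)$ to (\ref{eq:cap}).

We may therefore assume that there is a regular centre $u^0$. Put
$p_0=\rho(u^0)/n$. Then $E(p_0)\le3\ln n$, and so
\begin{equation}
\Delta=O(\log n),\qquad\sum_{i\in J}\eta_i=O(\log n). \label{eq:small}
\end{equation}
For the same reason, the set $I_1=\{i\in I:|\eta_i-p_0|\le\varepsilon/2\}$ contains
all but $O(\log n)$ elements of $I$. On $I_1$ we have
$h(\eta_i)\ge h(\varepsilon/2)$ and $1-2\eta_i\ge\varepsilon$. For radii in
$\mathcal K_\varepsilon$ the number $t$ is bounded away from $1$. Thus every
regular centre has $w(u)=O(\log n)$, and hence $O(\log n)$ ones in $I_1$.

Choose regular centres $u^1,\dots,u^m$ and coordinates $i_1,\dots,i_m\in I_1$
successively, for as long as possible, so that $u^l$ has a one at $i_l$ and
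$u^0,\dots,u^{l-1}$ have zeros there. By (\ref{eq:orth}), the linear forms
$\langle u^l-u^0,v\rangle$, $1\le l\le m$, are constant on $Y$. Their coefficients
at $i_1,\dots,i_m$ form a triangular matrix with unit diagonal. So a word of $Y$
is determined by its coordinates outside $\{i_1,\dots,i_m\}$, and
\[
\ln|Y|\le\sum_{i\in I}h(\eta_i)+\sum_{i\in J}h(\eta_i)-m\,h(\varepsilon/2).
\]
By the concavity of $h$ and (\ref{eq:small}),
\[
m\,h(\varepsilon/2)\le\Delta+n\,h\Bigl(\frac1n\sum_{i\in J}\eta_i\Bigr)=O(\log^2n).
\]
The words $u^0,\dots,u^m$ thus have their ones in $O(\log^3n)$ coordinates of
$I_1$. Since the choice cannot be continued, all the regular centres vanish on
the remaining $r-O(\log^3n)$ coordinates of $I_1$. Lemma~\ref{lem:exact} gives
\begin{equation}
\sum_{u\text{ regular}}\frac{|Y|}{\binom n{\rho(u)}}\le(1+o(1))\frac nr .
\label{eq:regular}
\end{equation}

Finally, let $\bar\eta$ be the average of $\eta_i$ over $I$. For a regular $u$ and
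$p=\rho(u)/n$ we have $2r(\bar\eta-p)^2\le E(p)\le3\ln n$, so $\bar\eta=p+o(1)$.
Also $\ln|Y|\le rh(\bar\eta)$. Together with (\ref{eq:binom}) and
$h(p)\ge h(\varepsilon)$, this yields
\[
\frac{\log|Y|}{\log\binom n{\rho(u)}}\le(1+o(1))\frac rn .
\]
Combining this with (\ref{eq:regular}) proves (\ref{eq:cap}).\qed
\end{proof}

\section{The asymptotic lower bounds}
\label{sec:main}
Lemma~\ref{lem:cap} lets us divide the unit cost of a gate among the centres of
its support. It remains to bound from below the amount that one centre receives.
This way of counting gates follows the weight method of Jerrum and Snir
\cite{jer}. Call a gate \emph{large} if $|Y_g|\ge2^{\varepsilon n}$, and put
\[
f(\lambda)=\tfrac12\lambda(\log\lambda-\varepsilon n)_+^2,\qquad f(0)=0 .
\]
The derivative of $f$ is continuous and nondecreasing, so $f$ is convex.

\begin{lemma}\label{lem:tree}
Let $g_0$ be a node of a network and let $F\subseteq Y_{g_0}$. The sum of
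$|Y_g|\log|Y_g|$ over the large gates $g$ that lie on paths from $F$ to $g_0$ is at
least $f(|F|)$.
\end{lemma}

\begin{proof}
Assume that $F$ is nonempty. At every node other than $g_0$ on a path from $F$ to
$g_0$, choose one outgoing wire that lies on such a path. Following the chosen
wires from $F$, we obtain a tree with root $g_0$ and leaf set $F$. Each node has
at most two children.

Suppose that a gate $g$ has two children, with $\lambda_1$ and $\lambda_2$ leaves
below them. Put $\lambda=\lambda_1+\lambda_2\le|Y_g|$ and
$s=\log\lambda-\varepsilon n$. By convexity,
\[
f(\lambda)-f(\lambda_1)-f(\lambda_2)\le f(\lambda)-2f(\lambda/2)
=\frac\lambda2\bigl(s_+^2-(s-1)_+^2\bigr)\le\lambda s_+ .
\]
The right side is at most $|Y_g|\log|Y_g|$, and it is zero unless $g$ is large.
The left sides add up to $f(|F|)-|F|f(1)=f(|F|)$.\qed
\end{proof}

\begin{theorem}\label{th:main}
The following bounds hold as $n\to\infty$.

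\textup{(a)} Every cancellation-free network which computes all the products
$\mathbf A_N^{(k)}\mathbf x_N$ has at least
\[
\Bigl(\frac1{8\ln2}-o(1)\Bigr)Nn^2=(0.1803\ldots-o(1))Nn^2
\]
additions.

\textup{(b)} Every cancellation-free one-stage algorithm for
$\overline{\mathbf V}_N$ has at least
\[
\Bigl(\frac1{16\ln2}-o(1)\Bigr)Nn^2=(0.0901\ldots-o(1))Nn^2
\]
additions, whatever the number of its multiplications.
\end{theorem}

\begin{proof}
Consider a cancellation-free one-stage algorithm with $L_A$ pre-additions and
$L_C$ post-additions. Delete every gate and multiplier from which no output can
be reached. Let $Y_l$ be the set of inputs that reach multiplier $l$, and $X_l$
the set of outputs that it reaches. All the distances between $X_l$ and $Y_l$
equal $k_l$. The sets $X_l\times Y_l$ cover all the pairs $(u,v)$, since
$\overline{\mathbf V}_N$ has no zero entry. Put
\[
F_l=(X_l\times Y_l)\setminus\bigcup_{l'<l}(X_{l'}\times Y_{l'}),\qquad
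F_l(u)=\{v:(u,v)\in F_l\}.
\]
The sets $F_l$ with $k_l=k$ partition the $N\binom nk$ pairs at distance $k$.

Say that a pre-addition $g$ \emph{serves} $(u,l)$ if it lies on a path from
$F_l(u)$ to multiplier $l$. In that case $u$ is a centre of $Y_g$ with radius
$k_l$. For given $g$ and $u$ there is at most one such $l$. Indeed, suppose that
$g$ serves $(u,l)$ and $(u,l')$ with $l<l'$. Then some $v\in F_{l'}(u)$ reaches
multiplier $l$ through $g$. So $(u,v)\in X_l\times Y_l$, which contradicts the
definition of $F_{l'}$.

Below, sums over $l$ are restricted to $k_l\in\mathcal K_\varepsilon$ and
$F_l\ne\emptyset$. Sum (\ref{eq:cap}) over the supports of the large
pre-additions, and keep only the terms in which $g$ serves some $(u,l)$.
Lemma~\ref{lem:tree} and then Jensen's inequality give
\begin{align}
(1+o(1))L_A&\ge\sum_l\frac1{G_{k_l}}\sum_{u\in X_l}f(|F_l(u)|)\nonumber\\
&\ge\sum_l\frac{|F_l|}{2G_{k_l}}
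\Bigl(\log\frac{|F_l|}{|X_l|}-\varepsilon n\Bigr)_+^2 . \label{eq:LA}
\end{align}
We also note that $(y-z)_+^2/y\ge y-2z$ for $y>0$, $z\ge0$, and that by
(\ref{eq:binom})
\[
\sum_{k\in\mathcal K_\varepsilon}\log\binom nk=(\theta_\varepsilon+o(1))n^2,\qquad
\theta_\varepsilon=\frac1{\ln2}\int_\varepsilon^{1/2-\varepsilon}h(p)\,dp .
\]
As $\varepsilon\to0$, the number $\theta_\varepsilon$ tends to $1/(4\ln2)$.

(a) Complete the given network to a one-stage algorithm by the first formula of
(\ref{eq:A}). Its multipliers correspond to the pairs $(u,k)$, with $X_l=\{u\}$
and $F_l=\{u\}\times S(u,k)$. Then (\ref{eq:LA}) gives
\[
(1+o(1))L_A\ge N\sum_{k\in\mathcal K_\varepsilon}
\Bigl(\frac12\log\binom nk-\varepsilon n\Bigr)
\ge\Bigl(\frac{\theta_\varepsilon}2-\varepsilon-o(1)\Bigr)Nn^2 .
\]
Let $n\to\infty$ and then $\varepsilon\to0$.

(b) The network for $\mathbf C$ has $M+L_C$ nodes. It has $2L_C+N$ wires,
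including one wire to each output, and every node has an outgoing wire. Put
$L=L_A+L_C$. We may assume that $L\le Nn^2$, and then $M\le2L_C+N\le3Nn^2$.

Reverse all the wires of this network. Replace a node that now has $\delta$
incoming wires by $\delta-1$ gates, identifying it with its predecessor if
$\delta=1$. We obtain a network with $L_C+N-M\le L_C+N$ gates, in which the node
of multiplier $l$ has support $X_l$. The proof of (\ref{eq:LA}) applies to it with
the roles of $u$ and $v$ exchanged and with the same sets $F_l$. So (\ref{eq:LA})
holds with $L_C+N$ in place of $L_A$ and $Y_l$ in place of $X_l$. Adding the two
inequalities and using $y_+^2+z_+^2\ge\frac12(y+z)_+^2$, we get
\begin{equation}
(1+o(1))(L+N)\ge\sum_l\frac{|F_l|}{4G_{k_l}}
\Bigl(\log\frac{|F_l|^2}{|X_l||Y_l|}-2\varepsilon n\Bigr)_+^2 . \label{eq:both}
\end{equation}

Fix $k\in\mathcal K_\varepsilon$ and consider the multipliers with $k_l=k$. By
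(\ref{eq:mass}) and (\ref{eq:binom}), $|X_l||Y_l|\le(n+1)\binom nk$. The sets $F_l$
with fewer than $\binom nk/n^3$ elements contain together at most $3N\binom nk/n$
pairs. The other sets contain at least $(1-3/n)N\binom nk$ pairs, and for $n\ge2$
each of them satisfies
\[
\frac{|F_l|^2}{|X_l||Y_l|}\ge n^{-8}\binom nk .
\]
For $n\ge3$ the right side of (\ref{eq:both}) is therefore at least
\[
\Bigl(1-\frac3n\Bigr)N\sum_{k\in\mathcal K_\varepsilon}
\Bigl(\frac14\log\binom nk-\varepsilon n-4\log n\Bigr)
\ge\Bigl(\frac{\theta_\varepsilon}4-\varepsilon-o(1)\Bigr)Nn^2 .
\]
Again let $n\to\infty$ and then $\varepsilon\to0$.\qed
\end{proof}

\section{Discussion of computational complexity}
\label{sec:discussion}
For a real input vector, formula (\ref{eq:H}) takes one real product by
$\overline{\mathbf V}_N^T$ and two by $\overline{\mathbf V}_N$.
Theorem~\ref{th:upper} thus lowers the total of \cite{car} from $3Nn(n+1)/2$ to
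$3Nn(n+3)/4$ real additions, with the same $N(3n+2)$ real multiplications.
Table~\ref{tab:1} compares the counts. The values for \cite{car} are calculated
from its formulas, from which its Table~2 differs for $32\le N\le256$.

\begin{table}[!h]
\caption{Numbers of additions (the lower bound assumes no cancellation)}
\label{tab:1}
\begin{tabular}{rrrrrr}
\hline\noalign{\smallskip}
&\multicolumn{3}{c}{all products $\mathbf A_N^{(k)}\mathbf x_N$}
&\multicolumn{2}{c}{whole DFRHT}\\
$N$&method \cite{car}&Theorem \ref{th:upper}&lower bound (Theorem \ref{th:kneser})
&method \cite{car}&Theorem \ref{th:upper}\\
\noalign{\smallskip}\hline\noalign{\smallskip}
8&24&12&8&144&108\\
16&96&48&16&480&336\\
32&320&160&96&1440&960\\
64&960&480&192&4032&2592\\
128&2688&1344&768&10752&6720\\
256&7168&3584&1536&27648&16896\\
512&18432&9216&5120&69120&41472\\
1024&46080&23040&10240&168960&99840\\
\noalign{\smallskip}\hline
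\end{tabular}
\end{table}

Without cancellation, the pre-additions of \cite{car} can be reduced by the factor
$2$, and asymptotically by no more than $4\ln2<2.78$. No cancellation-free
one-stage algorithm for $\overline{\mathbf V}_N$ gains asymptotically more than the
factor $8\ln2<5.55$ in additions.

For multiplications, the corresponding question is settled by a theorem of
Ahlswede \cite{ahl}: if all the distances between $X,Y\subseteq\{0,1\}^n$ equal
$k$, then $|X||Y|\le\max_{i\ge0}4^i\binom{n-2i}{k-i}$. For $|n-2k|\ge\sqrt n$ the
maximum is $\binom nk$, so each such $k$ needs $N$ multipliers. The count $Nn$ of
\cite{car} is thus asymptotically optimal in this class.

Neither of our two restrictions can be dropped. Applying the factors of
(\ref{eq:V}) one at a time \cite{yat} uses no cancellation and takes $Nn$
additions, in $n$ stages of multiplications. It has fewer operations than the
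algorithm of Theorem~\ref{th:upper} for every $n\ge2$.

Cancellation also helps. By \cite[Theorem 14.3]{ye}, taken with depth
$\lceil\sqrt n\rceil$, the $n$-th Kronecker power of any complex $2\times2$ matrix
can be applied with $O(N\sqrt n)$ operations. Let $m$ be a power of two with
$n<m\le2n$. Evaluate $(\mathbf I_2+\zeta\mathbf R)^{\otimes n}\mathbf x_N$ at the
$m$-th roots of unity $\zeta$, and interpolate by $N$ fast Fourier transforms of
length $m$. This gives all the products $\mathbf A_N^{(k)}\mathbf x_N$ with
$O(Nn^{3/2})$ gates. By Theorem~\ref{th:kneser}, cancellation saves here at least
a factor of order $\sqrt n$.

For completeness we note what limits unrestricted algorithms for the DFRHT
itself. By the ordering rule of \cite{pei} (formula (8) in \cite{car}), the
vectors $\mathbf z_N^{(2l)}$ and $\mathbf z_N^{(2l+1)}$ are proportional, in some
order, to $[1,b]^T\otimes\mathbf z_{N/2}^{(l)}$ and
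$[-b,1]^T\otimes\mathbf z_{N/2}^{(l)}$. The signed permutation
$\mathbf T=\mathbf R\otimes\mathbf I_{N/2}$ exchanges them up to sign. Checking on
the eigenvectors, we obtain
\[
\mathbf T^{-1}\mathbf H_N^{-a}\,\mathbf T\,\mathbf H_N^a
=\cos(\pi a)\mathbf I_N+j\sin(\pi a)\mathbf H_N .
\]
The matrix $\mathbf H_N^{-a}$ is the complex conjugate of $\mathbf H_N^a$. For
every non-integer $a$, a network with complex constants and $L$ gates for
$\mathbf H_N^a$ therefore gives one with $2L+N$ gates for $\mathbf H_N$. So the
recent lower bound $\Omega(N\sqrt n)$ for the Hadamard transform, due to OpenAI
and quoted in \cite[Section 14.3]{ye}, carries over to these orders. It is matched
by (\ref{eq:H}) and the upper bound cited above.

\section{Summary}
Without cancellation, the signed sums over all Hamming spheres used in the DFRHT
algorithm of \cite{car} cost $\Theta(N\log^2N)$ additions. The same order holds
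for the best cancellation-free one-stage algorithm for the eigenvector matrix.
The symmetry between antipodal spheres removes half of the original
pre-additions. We have not determined the exact leading constant for the sphere
sums, which lies between $1/(8\ln2)$ and $1/4$. In particular, it remains open
whether $Nn(n-1)/4$ is the minimum.

\end{document}
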